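\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\title{Convergence of recurrent Hebbian learning: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\op{\mathrm{op}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\maketitle

\paragraph{Abstract:}
We give a short, self-contained proof of the theorem of Galtier, Faugeras
and Bressloff that every trajectory of their averaged Hopfield network
with Hebbian learning converges to an equilibrium. First, we integrate one
energy identity to show that the velocity tends to zero. Second, we use one
contour integral to show that the equilibria are at most countable, which
forces each trajectory to have a single limit. The parameters, the inputs
and the initial weights are arbitrary. The proof needs neither an
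invariance principle nor the {\L}ojasiewicz inequality. Finally, we derive
the accompanying stability criterion in a few lines and remove its
restriction on the learning rate.

\section{Introduction}
A recurrent network with fixed symmetric weights has an energy that
decreases along trajectories \cite{cohen,hopfield}. For a single input,
\cite{dong} extended this energy to symmetric weights that evolve by Hebb's
rule. Galtier, Faugeras and Bressloff \cite{gfb} treated several inputs by
averaging over their presentation. Their main theorem (theorem 4.1) states
that the averaged system converges to an equilibrium, whether or not the
initial weights are symmetric. Later studies of related models obtain
contraction under conditions on the parameters \cite{centorrino}, or
describe the bifurcations of small networks \cite{gong}. We know of no
later proof of the theorem itself.

The proof in \cite{gfb} shows that the symmetric weights form an attractor,
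rewrites the system as a perturbed gradient flow, and applies the
Krasovskii--LaSalle principle. Two points are left open. First, the
perturbation is absorbed into a dissipation term that may itself tend to
zero, and their rates are not compared. Second, the principle only shows
that a trajectory approaches the \emph{set} of equilibria, so that it could
still drift along a continuum of them. Two deep results are commonly used
against this second difficulty. One is the {\L}ojasiewicz gradient
inequality, applied to analytic neural networks in \cite{forti}. The other
is the transcendence theorem of Ax \cite{ax}, recently used to exclude
continua of critical points of Gaussian mixtures (see \cite{amendola} and
\cite{okuno}, where the method is credited to Wang).

In this paper, we prove convergence to a single equilibrium without either
result. The first point disappears if the energy identity is simply
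integrated, since the energy then does not have to decrease. This short
computation replaces appendices 8.1 and 8.2 of \cite{gfb} and gives
everything that the invariance principle was meant to give. For the second
point we prove directly that the equilibria are at most countable. Beyond
calculus, the only tools are the primitive element theorem and the fact
that an exact form has zero integral over a torus.

Note that several ingredients have earlier sources. The energy is that of
\cite{dong} and \cite{gfb}, and the latter also observed the decay of the
antisymmetric part of the weights. The passage from finite dissipation to
vanishing velocity is due to \cite{barbalat}, and convergence is deduced
from total disconnectedness of the equilibria in \cite{cohen}. The closest
precedent for our counting argument is \cite{kirby}, where points are
counted as nondegenerate solutions of countably many exponential systems.
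There the nondegeneracy rests on Ax's work, from which our lemma could also
be derived. Our contribution is to obtain it from a single integral, an
instance of Jacobi's residue formula (see \cite{xin}), which we compute
directly.

Section \ref{model} recalls the model. Section \ref{stability} presents the
convergence theorem and the stability criterion, and section
\ref{discussion} comments on the method. Complete proofs are in the
appendix.

\section{Model}
\label{model}
The network has $N$ neural masses and receives $M$ inputs, stored as the
columns of $I\in\R^{N\times M}$. Its state is $Y=(V,W)$, where
$V\in\R^{N\times M}$ holds the membrane potentials and $W\in\R^{N\times N}$
the weights. The firing rates are $U_{ia}=s(V_{ia})$, with
\[
 s(v)=\frac{S_m}{1+e^{-g(v-\phi)}},\qquad S_m>0,\quad g>0,\quad\phi\in\R .
\]
We write $S'_m=\max s'$ for the maximal slope.\footnote{In \cite{gfb} the
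gain $g$ is written $4S'_m$, which matches the maximal slope when $S_m=1$.
The family of sigmoids is the same, and their stability proof uses $S'_m$
as the maximal slope.} For a learning rate $\epsilon>0$ and a decay rate
$\mu>0$, the averaged system of \cite{gfb} is
\begin{equation}
 \Sigma':\quad\left\{
 \begin{aligned}
  \dot V&=-V+WU+I,\\
  \dot W&=\frac{\epsilon}{M}\big(UU^T-\mu M\,W\big).
 \end{aligned}\right.
\end{equation}
We denote the Frobenius product and norm by $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$, and the Euclidean operator norm by $\|\cdot\|_\op$.

Since $U$ is bounded, $W$ obeys a stable linear equation with bounded
forcing, and then so does $V$. Every solution therefore exists for all
$t\geq0$ and is bounded. The vector field is smooth, so $\dot Y$, $\ddot Y$
and $\dot U$ are bounded too.

\section{Stability}
\label{stability}
\subsection{Liapunov function}
Consider the energy\footnote{Up to an additive constant, this is the energy
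of \cite{gfb} with the coefficient $\mu M/2$ corrected to $\mu M/4$.}
\begin{equation}
 E=\sum_{i,a}\int_0^{V_{ia}}(v-I_{ia})\,s'(v)\,dv
   -\frac12\langle U,WU\rangle+\frac{\mu M}{4}\|W\|^2 .
 \label{energy}
\end{equation}
It is dissipated at a rate comparable to $\|\dot Y\|^2$, up to an
integrable error, so that a trajectory can accumulate only at equilibria.
These are the solutions of
\begin{equation}
 V^*=\frac{1}{\mu M}U^*U^{*T}U^*+I,\qquad W^*=\frac{1}{\mu M}U^*U^{*T}.
 \label{fixed}
\end{equation}
The first equation says that the inverse sigmoid of each firing rate is a
polynomial in the firing rates. This alone rules out a continuum of
equilibria.

\begin{lem}
\label{count}
For any real polynomials $P_1,\dots,P_n$ in $n$ variables, the system
\begin{equation}
 \log u_j-\log(1-u_j)=P_j(u),\qquad j=1,\dots,n,
 \label{logit}
\end{equation}
has at most countably many solutions $u\in(0,1)^n$.
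\end{lem}
\begin{proof}
Given in appendix \ref{app:count}.
\end{proof}

A bounded trajectory that fails to converge has uncountably many limit
points. This leads to theorem 4.1 of \cite{gfb}.

\begin{thm}
\label{main}
For every $Y(0)\in\R^{N\times M}\times\R^{N\times N}$, the solution $Y(t)$
of $\Sigma'$ converges to a single equilibrium as $t\to+\infty$.
\end{thm}
\begin{proof}
Given in appendix \ref{app:main}.
\end{proof}

\subsection{Linear stability}
The limit need not be stable. The following sufficient condition is theorem
4.2 of \cite{gfb} without the hypothesis $\epsilon\mu<1$.

\begin{thm}
\label{linear}
An equilibrium \eqref{fixed} of $\Sigma'$ is asymptotically stable if
$3S'_m\|W^*\|_\op<1$.
\end{thm}
\begin{proof}
Given in appendix \ref{app:linear}.
\end{proof}
\noindent Since $\|W^*\|_\op\leq\|W^*\|$, the criterion also holds with the
Frobenius norm.

\section{Discussion}
\label{discussion}
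We have shown that the final connectivity, on which the geometrical
analysis of \cite{gfb} is based, exists for every initial state. The two
halves of the proof use different features of the model. The energy
estimate uses the symmetry of Hebb's rule and holds for any bounded smooth
firing rate function with positive derivative. The counting lemma uses no
symmetry and no energy, so it applies equally to a Hopfield network with
arbitrary fixed weights. It does use the logistic form of the sigmoid,
which is the one chosen in \cite{gfb}, and we make no claim of a single
limit for general smooth sigmoids. Like the original theorem, our result
concerns the averaged system.

\section{Appendix}
\subsection{Proof of lemma \ref{count}}
\label{app:count}
\emph{(i) Each solution satisfies one of countably many square systems.}
Let $K\subset\R$ be the countable field generated by the coefficients of
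the $P_j$, and let $u^*$ solve \eqref{logit}. Renumber so that
$z^*=(u_1^*,\dots,u_m^*)$ is a maximal family of coordinates that is
algebraically independent over $K$; we allow $m=0$. Evaluation at $z^*$
identifies the field of rational functions $K(z)$ with $K(z^*)$.

The extension $K(u^*)/K(z^*)$ is finite and of characteristic zero. By the
primitive element theorem it is generated by one number $y^*$. Let
$p\in K(z)[y]$ be the monic minimal polynomial of $y^*$, of degree
$k\geq1$, and write $u^*=q(y^*,z^*)$ with $q\in K(z)[y]^n$. Then
$(y^*,z^*)$ solves the system $p=f_1=\dots=f_m=0$, where
\[
 f_j(y,z)=\log z_j-\log(1-z_j)-P_j\big(q(y,z)\big).
\]
Let $J=\det\partial(p,f_1,\dots,f_m)/\partial(y,z_1,\dots,z_m)$. By the
inverse function theorem, the solutions of this system at which $J\neq0$
are isolated, hence at most countable. There are only countably many
choices of the numbering and of $m$, $p$ and $q$. Since $u^*=q(y^*,z^*)$,
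it suffices to prove that $J(y^*,z^*)\neq0$.

\medskip
\noindent\emph{(ii) The Jacobian does not vanish.}
Differentiation removes the logarithms, so $J\in K(z)[y]$. Suppose that
$J(y^*,z^*)=0$. Then the minimal polynomial $p$ divides $J$, that is,
$J/p\in K(z)[y]$.

Let $h(z)$ be a common denominator of the coefficients of $p$, $q$ and
$J/p$. Choose radii $r_j\in(0,1)$ such that $h$ has no zero with
$|z_j|=r_j$ for all $j$. (Take $r_j=\rho^{D^j}$ with an integer $D>\deg h$.
Distinct monomials of $h$ then scale as distinct powers of $\rho$, so one
dominates the sum of the others for small $\rho$.) As $p$ is monic, for
large $R$ we have $|p/y^k-1|<1$ on the torus
\[
 \T=\{(y,z)\in\C^{m+1}:\ |y|=R,\ |z_1|=r_1,\dots,|z_m|=r_m\}.
\]
The principal logarithms of $p/y^k$ and $1-z_j$ are smooth on $\T$, and the
rational forms $dp/p$ and $df_j$ can be written there as
\[
 \frac{dp}{p}=k\,\frac{dy}{y}+d\log\frac{p}{y^k},\qquad
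 df_j=\frac{dz_j}{z_j}-d\big(\log(1-z_j)+P_j\circ q\big).
\]
A product of closed forms with an exact factor is exact, and so has zero
integral over $\T$. Therefore, with $dz=dz_1\wedge\dots\wedge dz_m$,
\begin{align*}
 \int_\T\frac{J}{p}\,dy\wedge dz
 &=\int_\T\frac{dp}{p}\wedge df_1\wedge\dots\wedge df_m\\
 &=k\int_\T\frac{dy}{y}\wedge\frac{dz_1}{z_1}\wedge\dots\wedge
   \frac{dz_m}{z_m}
 =k\,(2\pi i)^{m+1}\neq0 .
\end{align*}
But $J/p$ is a polynomial in $y$, so integrating first over the circle
$|y|=R$ shows that the left-hand side is zero. This is a contradiction.
\qed

\subsection{Proof of theorem \ref{main}}
\label{app:main}
\emph{(i) Every limit point is an equilibrium.}
Differentiating \eqref{energy} and substituting the two equations of
$\Sigma'$ gives
\begin{align*}
 \dot E
 &=\big\langle V-I-\tfrac12(W+W^T)U,\,\dot U\big\rangle
   -\tfrac12\big\langle UU^T-\mu MW,\,\dot W\big\rangle\\
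 &=-\langle\dot V,\dot U\rangle-\frac{M}{2\epsilon}\|\dot W\|^2
   +\tfrac12\big\langle(W-W^T)U,\,\dot U\big\rangle .
\end{align*}
Here $\langle\dot V,\dot U\rangle=\sum s'(V_{ia})\dot V_{ia}^2$, and the
slopes $s'(V_{ia})$ have a positive lower bound because $V$ is bounded. The
last term is $O(e^{-\epsilon\mu t})$, because
$\frac{d}{dt}(W-W^T)=-\epsilon\mu(W-W^T)$ and $U$, $\dot U$ are bounded.
Hence, for some constants $c,C>0$,
\[
 c\,\|\dot Y\|^2\leq-\dot E+Ce^{-\epsilon\mu t}.
\]
Since $E$ is bounded along the trajectory,
$\int_0^\infty\|\dot Y\|^2dt<\infty$. The integrand is Lipschitz, so
whenever it exceeds $\delta>0$ it stays above $\delta/2$ for a time bounded
below in terms of $\delta$. It must therefore tend to zero. Thus the vector
field vanishes at every limit point of $Y(t)$.

\medskip
\noindent\emph{(ii) There is only one limit point.}
An equilibrium is determined by $u=U^*/S_m\in(0,1)^{N\times M}$. Inverting
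the sigmoid in \eqref{fixed} gives
\[
 \log u_{ia}-\log(1-u_{ia})
 =g\Big(\frac{S_m^3}{\mu M}(uu^Tu)_{ia}+I_{ia}-\phi\Big),
\]
so the equilibria are at most countable by lemma \ref{count}. Suppose that
some coordinate of $Y(t)$ has distinct lower and upper limits. It takes
each value strictly between them at arbitrarily large times. By boundedness
and (i), each of these uncountably many values is the corresponding
coordinate of an equilibrium, which is impossible. Hence $Y(t)$ converges,
and its limit is an equilibrium. \qed

\subsection{Proof of theorem \ref{linear}}
\label{app:linear}
Write $U=U^*$. Let $(Z,B)\neq0$ be a complex eigenvector of the linearized
system with eigenvalue $\lambda$, and put $X_{ia}=s'(V^*_{ia})Z_{ia}$. Then
\[
 (\lambda+1)Z=W^*X+BU,\qquad
 (\lambda+\epsilon\mu)B=\frac{\epsilon}{M}\big(XU^T+UX^T\big).
\]
Suppose that $\operatorname{Re}\lambda\geq0$, so that $|\lambda+1|\geq1$
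and $|\lambda+\epsilon\mu|\geq\epsilon\mu$. The second equation gives
$\|B\|\leq\frac{2}{\mu M}\|U\|_\op\|X\|$. By \eqref{fixed},
$\|U\|_\op^2=\mu M\|W^*\|_\op$, so the first equation gives
\[
 \|Z\|\leq\|W^*\|_\op\|X\|+\|B\|\,\|U\|_\op
 \leq3\|W^*\|_\op\|X\|\leq3S'_m\|W^*\|_\op\|Z\| .
\]
The hypothesis forces $Z=0$, and then $B=0$, a contradiction. All
eigenvalues therefore have negative real part, and the equilibrium is
asymptotically stable. \qed

\end{document}
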